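\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\far}{\mathbf 1_{\rm far}}
\newcommand{\near}{\mathbf 1_{\rm near}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Three terms of the minimax total variation risk\\
of the multinomial distribution,\\
and the covering radius of the root lattice}
\author{Claude}
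\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine three terms of the minimax expected total variation error in
estimating a distribution on $k$ symbols from $N$ observations, the estimate
being required to be a distribution. The relative remainder is
$O((k/N)^{5/4})$, uniformly for $N\ge k\ge2$. For fixed $k$ and all
sufficiently small $\delta$, this gives the sample size needed for expected
error $\delta$ to within one observation. The third term depends on the parity
of $k$, through the covering radius of the root lattice $A_{k-1}$. It comes from
the oscillating Bernoulli term in the mean absolute deviation of the binomial
distribution, which the worst case exploits in all $k$ cells at once. The upper
bound is attained by a cubic correction of an add-constant estimator, and the
lower bound by Dirichlet weights placed on lattice holes. We also show that, for
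fixed $k$, least favourable priors concentrate on the deep holes of an explicit
copy of $A_{k-1}$ as $N\to\infty$.
\end{abstract}

% =====================================================================
\section{Introduction}

Let $X=(X_1,\dots,X_k)$ be multinomial with $N$ trials and unknown cell
probabilities $p=(p_1,\dots,p_k)$, $k\ge2$. The quantity
\begin{equation}\label{eq:def}
 R(N,k):=\inf_{\hat p}\sup_p\, r(\hat p,p),\qquad
 r(\hat p,p):=\frac12\sum_{i=1}^k\E_p|\hat p_i(X)-p_i|,
\end{equation}
is the minimax risk of learning $p$ in total variation. The infimum is over
estimators whose values are probability vectors. The corresponding sample
complexity is
\[
 N(\delta,k):=\min\{N:\ R(N,k)\le\delta\}.
\]

With squared error in place of absolute error the problem has a closed solution,
due to Hodges and Lehmann~\cite{hl} for $k=2$ and to Trybu{\l}a~\cite{trybula}
in general: one adds $\sqrt N/k$ to each count. For \eqref{eq:def} no closed
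solution is known even when $k=2$. In that case Benko, Coroian, Dragnev and
Orive~\cite{bcdo} characterise the optimal estimator, find its weak asymptotics,
and solve the case $N=2$. For general $k$, Han, Jiao and Weissman~\cite{hjw}
give non-asymptotic bounds of the order $\sqrt{k/N}$. Kamath, Orlitsky,
Pichapati and Suresh~\cite{kops} obtain the sharp leading term for fixed $k$,
\begin{equation}\label{eq:kops}
 R(N,k)=\sqrt{\frac{k-1}{2\pi N}}+O(N^{-3/4}).
\end{equation}
This determines $N(\delta,k)$ up to $O(\delta^{-3/2})$ observations.

One observation changes the risk by a relative amount of order $N^{-1}$. To count
observations exactly, one therefore needs the risk with relative error
$o(N^{-1})$. At this precision the discreteness of the counts becomes visible.
For a single binomial variable $Y\sim\Bin(N,p)$, $q=1-p$, Frame~\cite{frame}
found
\begin{equation}\label{eq:frame}
 \frac\pi2\bigl(\E|Y-Np|\bigr)^2=Npq+w(Np)-\frac{1-pq}6+O(N^{-1}),
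 \qquad w(x):=\{x\}(1-\{x\}),
\end{equation}
where $\{x\}$ is the fractional part. Elezovi\'c~\cite{elezovic} wrote
$w(x)=\frac16-B_2(\{x\})$ and continued \eqref{eq:frame} to all orders in
Bernoulli polynomials. That paper closes by pointing to the multinomial sum
$\sum_i|X_i-Np_i|$, and it is our starting point.

In a minimax problem the term $w$ is maximised, not averaged. It cannot be
maximised in each cell separately, since the $k$ fractional parts must add up to
an integer. The constrained maximum of their total contribution is
\begin{equation}\label{eq:rho}
 \varrho_k^2:=\frac{\lfloor k^2/4\rfloor}{k},
\end{equation}
the squared covering radius of the root lattice
$A_{k-1}=\{x\in\Z^k:\sum x_i=0\}$. We prove that this number enters the minimax
risk, so that no estimator can avoid it. There are three results.

\begin{itemize}
\item[(A)] \emph{The minimax risk.} Uniformly for $N\ge k\ge2$,
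\[
 R(N,k)=L\Bigl(1+\frac{c_k}N+O\bigl((k/N)^{5/4}\bigr)\Bigr),
\]
where
\begin{equation}\label{eq:Lc}
 L:=\frac{\sqrt{(k-1)/(2\pi)}}{\sqrt N+k/(2\sqrt{k-1})},\qquad
 c_k:=\frac1{12}+\frac{k\,(24\varrho_k^2-5k)}{48(k-1)};
\end{equation}
see Theorem~\ref{thm:main}.
\item[(B)] \emph{The sample complexity.} For $\delta$ below an absolute constant,
and uniformly in $k\ge2$,
\[
 N(\delta,k)=\Bigl\lceil\frac{k-1}{2\pi\delta^2}-\frac{k}{\sqrt{2\pi}\,\delta}
 +\frac16+\frac{k^2}{24(k-1)}+\frac{k\varrho_k^2}{k-1}+O(k\sqrt\delta)\Bigr\rceil;
\]
see Corollary~\ref{cor:sample}.
\item[(C)] \emph{Least favourable priors.} For fixed $k$ and $N\to\infty$, they
concentrate on the deep holes of a copy of $A_{k-1}$ with mesh of order $1/N$;
see Theorem~\ref{thm:lfp}.
\end{itemize}

\medskip\noindent
\textbf{Convention on asymptotic statements.} From now on the constants $c,C>0$
and those implied by $O(\cdot)$ are absolute, unless a subscript shows a
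dependence. In particular they do not depend on $k$ or $p$. The large parameter
is $\lambda:=N/k$. In Sections~\ref{sec:binomial}--\ref{sec:lower} we assume that
it exceeds a suitable absolute constant.

\medskip
The general strategy is classical: an estimator of nearly constant risk is
matched with a prior for which it is nearly Bayes. It is used in
\cite{hl,trybula}, with Dirichlet priors, and in the second-order minimax theory
of Levit~\cite{levit} and Bickel~\cite{bickel}. Priors supported between the
values of the estimator occur for $k=2$ in~\cite{bcdo}. Two further facts make
the present computation possible. Adding $\sqrt N/(2\sqrt{k-1})$ to each count
makes the root mean square error in cell $i$ exactly linear in $p_i$. And a
Dirichlet density restricted to a lattice coset still has beta marginals, up to
an exponentially small error.

% =====================================================================
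\section{The binomial deviation about a displaced centre}\label{sec:binomial}

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution
function. A biased estimator requires \eqref{eq:frame} with the centre moved away
from the mean.

\begin{lemma}[Displaced centre]\label{lem:binomial}
Let $Y\sim\Bin(N,p)$, $q=1-p$, and let $v=Npq$ be sufficiently large. For
$x=Np+z\sqrt v$ with $|z|\le1$,
\[
 \sqrt{\frac{\pi}{2v}}\;\E|Y-x|
 =\sqrt{1+z^2}+\frac{z^4}{12}+\frac{(q-p)z}{6\sqrt v}
 +\frac1{2v}\Bigl(w(x)-\frac{1-pq}6\Bigr)+O\bigl(|z|^5+v^{-5/4}\bigr).
\]
\end{lemma}

\begin{proof}
Put $\nu=\lceil x\rceil$, $d=\nu-Np$, $z'=(d-\frac12)/\sqrt v$ and
$\mathcal E=|z|^5+v^{-5/4}$. By Young's inequality, $|z|^3v^{-1/2}$ and
$|z|v^{-1}$ are $O(\mathcal E)$. De~Moivre's telescoping identity
$\sum_{j\ge\nu}(j-Np)\Pr\{Y=j\}=\nu q\Pr\{Y=\nu\}$ (see~\cite{dz}) gives
\begin{equation}\label{eq:demoivre}
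 \E|Y-x|=2\nu q\Pr\{Y=\nu\}+z\sqrt v\,\bigl(2\Pr\{Y<\nu\}-1\bigr).
\end{equation}
By Stirling's formula, and since $Np,Nq\ge v$,
\begin{align*}
 \log\Bigl(\sqrt{\frac{2\pi}{v}}\,\nu q\Pr\{Y=\nu\}\Bigr)
 &=\frac12\log\frac{1+d/(Np)}{1-d/(Nq)}
   -\nu\log\frac\nu{Np}-(N-\nu)\log\frac{N-\nu}{Nq}\\
 &\qquad+\frac1{12}\Bigl(\frac1N-\frac1\nu-\frac1{N-\nu}\Bigr)+O(v^{-2})\\
 &=\frac{d-d^2}{2v}-\frac{1-pq}{12v}+O\Bigl(\frac{1+|d|^3}{v^2}\Bigr)\\
 &=-\frac{z'^2}2+\frac1{8v}-\frac{1-pq}{12v}+O(\mathcal E).
\end{align*}
For the second term of \eqref{eq:demoivre} we use Uspensky's
theorem~\cite[Ch.~VII]{uspensky}: for $v\ge25$, with an absolute constant,
\[
 \Pr\{Y<\nu\}=\Phi(z')+\frac{q-p}{6\sqrt v}(1-z'^2)\varphi(z')+O(v^{-1}).
\]
Hence the left side of the assertion equals
\[
 H(z')+\frac{(q-p)z}{6\sqrt v}+\frac1{8v}-\frac{1-pq}{12v}+O(\mathcal E),
 \qquad H(t):=e^{-t^2/2}+z\int_0^te^{-y^2/2}\,dy .
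\]
Since $H'(t)=(z-t)e^{-t^2/2}$, we have
$H(z')=H(z)-\frac12(z'-z)^2+O(\mathcal E)$, and $v(z'-z)^2=\frac14-w(x)$.
Finally $H(z)=1+z^2/2-z^4/24+O(z^6)=\sqrt{1+z^2}+z^4/12+O(z^6)$.
\end{proof}

We now fix the notation for the multinomial problem. Put
\[
 \sigma=\frac{\sqrt{k-1}}k,\qquad s=\sigma\sqrt N,\qquad \eps=\frac1s,\qquad
 a=\frac k{2(k-1)},\qquad \alpha=as,\qquad T=N+k\alpha .
\]
Thus $\frac12<a\le1$ and $\lambda^{-1}\le\eps^2\le2\lambda^{-1}$. Averages over
the cells are written $\av f=k^{-1}\sum_if_i$. Let
\[
 \xi_i=kp_i-1,\qquad Z_i=\frac{X_i-Np_i}s,\qquad
 \hat\xi_i=\frac{X_i}\lambda-1=\xi_i+\frac{\eps}{2a}Z_i .
\]
Then $\av\xi=0$ and $\av{|\xi|}\le2$. The risk of any estimator is
\begin{equation}\label{eq:risk}
 r(\hat p,p)=L\sqrt{\pi/2}\;\av{\E|W|},\qquad W_i:=\frac Ts(\hat p_i-p_i).
\end{equation}

The variance of $Z_i$ is $V(\xi_i)^2$, where $V(\xi)^2=(1+\xi)(1-(2a-1)\xi)$.
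The reason for the choice of $a$ is the identity
\begin{equation}\label{eq:square}
 V(\xi)^2+a^2\xi^2=\ell(\xi)^2,\qquad \ell(\xi):=1+(1-a)\xi .
\end{equation}
Note that $\frac12\le\ell\le1+|\xi|$ and $\av\ell=1$.

Drop the cell index. If $|\xi|\le\frac12$, then $V^2\ge\frac12$ and
$(1-2p)/V=1-2/k-a\xi+O(\xi^2)$. So for $|\xi|,|\beta|\le\frac12$,
Lemma~\ref{lem:binomial} reads
\begin{equation}\label{eq:cell}
\begin{aligned}
 \sqrt{\pi/2}\;\E|Z-\beta|
 ={}&\sqrt{V^2+\beta^2}+\frac{\beta^4}{12}
 +\frac{\eps\beta}6\Bigl(1-\frac2k-a\xi\Bigr)+\eps^2\Lambda(Np+s\beta)\\
 &+O\bigl(|\beta|^5+\beta^4|\xi|+\eps|\beta|\xi^2+\eps^2|\xi|+\eps^{5/2}\bigr),
\end{aligned}
\end{equation}
where $\Lambda(x):=\frac12w(x)-\frac1{12}(1-\sigma^2)$. For every $\xi$ we also
have
\begin{equation}\label{eq:crude}
 \sqrt{\pi/2}\;\E|Z|\le V+C\eps .
\end{equation}
This follows from the lemma when $v$ is large, and from the Cauchy--Schwarz
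inequality when $v$ is bounded. The constant $c_k$ will arise in the form
\begin{equation}\label{eq:ck}
 \frac{c_k}N=\eps^2\Bigl(\frac{\varrho_k^2}{2k}-\frac{1-\sigma^2}{12}-\frac1{48}\Bigr).
\end{equation}

\begin{lemma}[Deep holes]\label{lem:holes}
If $x\in\R^k$ and $\sum_ix_i\in\Z$, then
\[
 D(x):=\varrho_k^2-\sum_{i=1}^kw(x_i)\ge0 .
\]
Equality holds if and only if all $\{x_i\}$ equal $\lfloor k/2\rfloor/k$, or all
equal $\lceil k/2\rceil/k$.
\end{lemma}

\begin{proof}
The number $j=\sum_i\{x_i\}$ is an integer, and
$\sum_iw(x_i)=j(k-j)/k-\sum_i(\{x_i\}-j/k)^2$.
\end{proof}

The integer points of the hyperplane $\sum x_i=N$ form a translate of $A_{k-1}$.
The zeros of $D$ in this hyperplane are its deep holes, that is, the points
farthest from it, and their distance from it is $\varrho_k$; see
\cite[Ch.~4, \S6.1]{cs}.

% =====================================================================
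\section{The upper bound}\label{sec:upper}

The add-constant estimator $(X_i+\alpha)/T$ has $W_i=Z_i-a\xi_i$. By
\eqref{eq:square} and \eqref{eq:cell},
\begin{equation}\label{eq:linear}
\begin{aligned}
 \sqrt{\pi/2}\;\E|Z-a\xi|
 ={}&\ell(\xi)+\frac{\eps a\xi}6\Bigl(1-\frac2k\Bigr)+\frac{a^4\xi^4}{12}
 -\frac{\eps a^2\xi^2}6\\
 &+\eps^2\Lambda(Tp-\alpha)+O\bigl(|\xi|^5+\eps^{5/2}\bigr).
\end{aligned}
\end{equation}
This holds for all $\xi$, because for $|\xi|>\frac12$ every term is $O(|\xi|^5)$.
The terms linear in $\xi$ disappear on averaging over the cells. We remove the
quartic and quadratic terms by a small correction, and switch the shrinkage off
in cells far from $1/k$.

Let $0<\eta<\frac1{10}$ be a constant to be chosen. Define the following
functions of $\xi$:
\[
 y=\min(|\xi|,\eta),\qquad u=(y/\eta)^3,\qquad \chi=(1-u)^3,\qquad
 \Omega=\frac{\xi^2u}{1+|\xi|},
\]
\[
 P=\Bigl(1+\frac\eps{24}\Bigr)a\xi-\frac{a^3\xi^3}{12},\qquad
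 B=P\chi,\qquad \psi=a\xi-B .
\]
The estimator is
\begin{equation}\label{eq:estimator}
 \hat p_i=\frac{X_i+\alpha+s\bigl(\psi(\hat\xi_i)-\av{\psi(\hat\xi)}\bigr)}{T}.
\end{equation}
Its coordinates add up to $1$. If some are negative, with total $-\omega$,
replace them by $0$ and renormalise. The first operation lowers the $\ell_1$
distance to every $p$ by $\omega$, and the second raises it by at most $\omega$.
It is therefore enough to bound the risk of \eqref{eq:estimator} itself.

\begin{proposition}[Risk of the corrected estimator]\label{prop:upper}
Put $S=\av{B(\xi)}$, $\beta_i=B(\xi_i)-S$ and $x_i'=Np_i+s\beta_i$, so that
$\sum_ix_i'=N$. There is an absolute $\eta$ such that, for all sufficiently large
$\lambda$ and all $p$,
\[
 \frac{r(\hat p,p)}L\le1+\frac{c_k}N-\frac{\eps^2}{2k}D(x')
 -\frac{\av\Omega}{16}+C\eps^{5/2}.
\]
\end{proposition}

\begin{proof}
We let $\eta$ be arbitrary until the last line, and take $\eps$ small in terms of
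$\eta$. The function $B$ is of class $C^2$ and vanishes for $|\xi|\ge\eta$.
Directly from the definitions,
\begin{equation}\label{eq:psi}
\begin{gathered}
 |B|\le2y,\qquad |\psi|\le C(\eps y+y^3+|\xi|u),\\
 \psi'=\frac{a^3y^2}4-\frac{\eps a}{24}+O_\eta(y^3),\qquad \psi''=O_\eta(y).
\end{gathered}
\end{equation}
In particular $|S|\le2\av y$ and $|\beta_i|\le4\eta$. Since $\av\xi=0$, we also
have $S=-\av{\psi(\xi)}$. Hence
\[
 W_i=U_i+\Theta_i,\qquad U_i=Z_i-\beta_i,\qquad \Theta_i=\Delta_i-\av\Delta,
 \qquad \Delta_i=\psi(\hat\xi_i)-\psi(\xi_i).
\]
Call a cell \emph{near} if $|\xi_i|\le\frac12$, and \emph{far} otherwise.

\smallskip
\emph{Step 1: negligible terms.} Call a quantity \emph{negligible} if its modulus
is at most $C\eta\av\Omega+C_\eta\eps^{5/2}$. There are four sources of such
quantities.
\begin{itemize}
\item[(i)] The averages $\av{y^5}$, $\av{y^4u}$ and $\av{y^2|\xi|u}$ are
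negligible. Indeed $y\le\eta$ and $y\le2|\xi|/(1+|\xi|)$, so each of the three
functions is at most $2\eta\Omega$.
\item[(ii)] Since $(1+|\xi|)\far\le9\Omega$, the quantity
$(C\eta+C_\eta\eps)\av{(1+|\xi|)\far}$ is negligible.
\item[(iii)] For $1\le j\le5$, the product of $C_\eta\eps^{j/2}$ with averages of
powers of $y$ of total degree at least $5-j$ is negligible. By the inequalities
of H\"older and Young it is at most $\av{y^5}+C_\eta\eps^{5/2}$. Factors $|S|$
and $|\xi|\near\le y/\eta$ count here as factors of degree one.
\item[(iv)] The product $|S|\av{y^2}$ is negligible. Both $y^2$ and the bound for
$|\psi|$ in \eqref{eq:psi} are non-decreasing in $|\xi|$. Chebyshev's sum
inequality therefore gives $|S|\av{y^2}\le C\av{\eps y^3+y^5+y^2|\xi|u}$. It
follows that $S^4$ is negligible too.
\end{itemize}

\emph{Step 2: the displaced counts.} We show that, up to negligible terms,
\begin{equation}\label{eq:step2}
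 \sqrt{\pi/2}\;\av{\E|U|}\le
 1-\frac{\av\Omega}8-\frac{\eps a^2\av{y^2}}8+\eps^2\av{\Lambda(x')} .
\end{equation}
For near cells use \eqref{eq:cell}, together with the consequence
\[
 \sqrt{V^2+\beta^2}\le\ell+\frac{\beta^2-a^2\xi^2}{2\ell}
\]
of \eqref{eq:square}. For far cells $B=0$, and \eqref{eq:crude} gives
$\sqrt{\pi/2}\,\E|U_i|\le\ell-a^2\xi^2/(2\ell)+C\eta$; the last summand is
covered by (ii). Because $2\ell\ge1$, the average of these leading terms is at
most
\[
 1+\Bigl\langle\frac{B^2-a^2\xi^2}{2\ell}\Bigr\rangle+S^2-S\av{B/\ell}.
\]
Here $S^2-S\av{B/\ell}=S\av{B(1-1/\ell)}=O(|S|\av{y^2})$ is negligible. Next,
\[
 \frac{B^2-a^2\xi^2}{2\ell}
 =\frac{(P^2-a^2\xi^2)\chi^2}{2\ell}-\frac{a^2\xi^2(1-\chi^2)}{2\ell}.
\]
The subtracted fraction is at least $\Omega/8$, since $1-\chi^2\ge u$. The first
fraction equals
\begin{equation}\label{eq:first}
 \Bigl(\frac{\eps a^2y^2}{24}-\frac{a^4y^4}{12}\Bigr)\bigl(1+O(y+u)\bigr)
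 +O\bigl(y^2(\eps+y^2)^2\bigr),
\end{equation}
and the errors in \eqref{eq:first} have negligible averages.

We turn to the other terms of \eqref{eq:cell}. We have
\[
 \beta^4=a^4y^4+O\bigl(y^4(\eps+y^2+u)+|S|y^3+S^4\bigr),
\]
so $\beta^4/12$ cancels the quartic term of \eqref{eq:first}. Since $\av\beta=0$,
the term $\eps\av{\beta\near}=O(\eps\av{\far})$ is negligible. Moreover
$\xi\beta=ay^2+O(y^2(\eps+y^2+u))-S\xi$, and
\[
 \eps|S|\av{|\xi|\near}\le|S|\av{y^2}+\eta^{-2}\eps^2|S|
\]
is negligible. Thus $-\eps a\xi\beta/6$ contributes $-\eps a^2\av{y^2}/6$. The
remainder in \eqref{eq:cell} is negligible by (iii) and the bound
$|\beta|^5+\beta^4|\xi|\le C(y^5+S^4)$. By (ii), the terms in $y^4$, $\eps y^2$
and $\eps^2\Lambda$ may be averaged over all cells instead of the near ones.
Since $\frac1{24}-\frac16=-\frac18$, this proves \eqref{eq:step2}.

\smallskip
\emph{Step 3: the random part of the correction.} We show that, up to negligible
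terms,
\begin{equation}\label{eq:step3}
 \sqrt{\pi/2}\;\av{\E|W|-\E|U|}\le\frac{\eps a^2\av{y^2}}8-\frac{\eps^2}{48}.
\end{equation}
In near cells each fixed moment of $Z_j$ is bounded, and in all cells
$\|Z_j\|_4\le C(1+|\xi_j|)$. By \eqref{eq:psi},
\[
 \|\Delta_j\|_4\le C_\eta\eps\zeta_j,\qquad
 \zeta:=\eps+y^2+(1+|\xi|)\far,\qquad \av\zeta\le5 .
\]
A far cell contributes at most $\E|\Theta_i|\le C_\eta\eps(1+|\xi_i|)$, which is
covered by (ii). For a near cell we use
\[
 |U_i+\Theta_i|\le|U_i|+\Theta_i\sgn U_i+2|\Theta_i|\,\mathbf 1\{|U_i|\le|\Theta_i|\}.
\]
Here $\|\Theta_i\|_4\le C_\eta\eps(\zeta_i+\av\zeta)\le C_\eta\eps$, and every
atom of $X_i$ has mass $O(\eps)$. Therefore
\[
 \Pr\{|U_i|\le|\Theta_i|\}\le\Pr\{|U_i|\le\eps^{4/5}\}+\Pr\{|\Theta_i|>\eps^{4/5}\}
 \le C_\eta\eps^{4/5}.
\]
By H\"older's inequality, the term with the indicator has expectation at most
$C_\eta\eps^{8/5}(\zeta_i+\av\zeta)$. Its average is negligible.

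It remains to evaluate $\E[\Theta_i\sgn U_i]$. Put $d_j=\eps\psi'(\xi_j)/(2a)$ in
near cells and $d_j=0$ in far cells. In near cells Taylor's formula gives
$\E|\Delta_j-d_jZ_j|\le C_\eta\eps^2(y_j+\eps)$. Together with (ii), this allows
us to replace each $\Delta_j$ by $d_jZ_j$. For $j\ne i$ we have
$\E[Z_j\mid X_i]=-p_jZ_i/(1-p_i)$. The required average is thus
\[
 \frac1k\sum_{i\ \rm near}\E[Z_i\sgn U_i]
 \Bigl(\frac{k-1}k\,d_i+\frac1k\sum_{j\ne i}\frac{p_j\,d_j}{1-p_i}\Bigr).
\]
For near $i$ and $j$,
\[
 \E[Z_i\sgn U_i]=\sqrt{2/\pi}+O(|\xi_i|+|\beta_i|+\eps),\qquad
 \frac{p_j}{1-p_i}=\frac{1+O(|\xi_i|+|\xi_j|)}{k-1},
\]
the first formula by \eqref{eq:cell}. As $|d_j|\le C_\eta\eps(\eps+y_j^2)$, these
errors are negligible by (iii). Once they are dropped, the outer sum may be
extended to all $i$, by (ii). What is left is exactly $\sqrt{2/\pi}\,\av d$, and
\eqref{eq:psi} gives \eqref{eq:step3}.

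\smallskip
Add \eqref{eq:step2} and \eqref{eq:step3}. The terms in $\av{y^2}$ cancel, and
\eqref{eq:risk} yields
\[
 \frac{r(\hat p,p)}L\le1+\eps^2\Bigl(\av{\Lambda(x')}-\frac1{48}\Bigr)
 -\Bigl(\frac18-C\eta\Bigr)\av\Omega+C_\eta\eps^{5/2}.
\]
Fix $\eta$ with $C\eta\le\frac1{16}$ and use \eqref{eq:ck}.
\end{proof}

% =====================================================================
\section{The lower bound}\label{sec:lower}

The prior will consist of Dirichlet weights on a lattice coset. The posterior is
then of the same form, and one lemma describes both.

\begin{lemma}[Dirichlet weights on a lattice]\label{lem:dirichlet}
Let $m\ge2$, $\vartheta\in\R$ and $\tau\in m\vartheta+\Z$. Let
$A_1,\dots,A_m$ have sum $A$ and sufficiently large minimum $A_0$. Assume that
$A\le2\tau$ and $m,\tau\le A_0^{10}$. Give the points
\[
 t\in(\vartheta+\Z)^m,\qquad t_j>0,\qquad \sum_jt_j=\tau,
\]
probabilities proportional to $\prod_jt_j^{A_j-1}$. Put $A'=A-A_1$ and
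\[
 \mu=\frac{\tau A_1}A,\qquad \varsigma^2=\frac{\tau^2A_1A'}{A^3},\qquad
 g=\frac{A'-A_1}{\sqrt{AA_1A'}} .
\]
Then, for $t=\mu+\varsigma z\in(\vartheta+\Z)\cap(0,\tau)$,
\[
 \Pr\{t_1=t\}=\frac1\varsigma\Bigl[\varphi(z)\Bigl(1+g\Bigl(\frac{z^3}3-z\Bigr)\Bigr)
 +O\bigl(A_0^{-1}e^{-|z|}\bigr)\Bigr]+O\bigl(e^{-A_0/3}\bigr).
\]
\end{lemma}

\begin{proof}
Let $\gamma_b$ be the gamma density with shape $b$ and rate $A/\tau\le2$. Its
Fourier transform satisfies $|\hat\gamma_b(\omega)|\le(1+\omega^2/4)^{-b/2}$. By
Poisson summation, for $|\omega|\le\pi$,
\[
 \sum_{t\in\vartheta+\Z}\gamma_{A_j}(t)e^{i\omega t}
 =\hat\gamma_{A_j}(\omega)+O(e^{-A_0/2}).
\]
Multiply these relations over any non-empty set of indices and invert over
$[-\pi,\pi]$. The lattice convolution of the corresponding $\gamma_{A_j}$ is seen
to equal their ordinary convolution up to $O(me^{-A_0/2})$.

The given weights are proportional to $\prod_j\gamma_{A_j}(t_j)$, and
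$\gamma_A(\tau)\ge c/\tau$ by Stirling's formula. Hence
\[
 \Pr\{t_1=t\}=f(t)+O(e^{-A_0/3}),\qquad
 f(t):=\frac{\gamma_{A_1}(t)\,\gamma_{A'}(\tau-t)}{\gamma_A(\tau)} .
\]
The function $f$ is the density of $\tau$ times a beta variable with parameters
$A_1,A'$. Stirling's formula gives
$\varsigma f(\mu)=\varphi(0)(1+O(A_0^{-1}))$. For $|z|\le A_0^{1/6}$, Taylor's
formula gives
\[
 \log\frac{f(\mu+\varsigma z)}{f(\mu)}
 =-\frac{z^2}2+g\Bigl(\frac{z^3}3-z\Bigr)+O\Bigl(\frac{z^2+z^4}{A_0}\Bigr),
 \qquad |g|\le A_0^{-1/2}.
\]
This proves the claim in that range. For larger $|z|$, log-concavity gives
$f(\mu+\varsigma z)\le f(\mu)\exp(-|z|A_0^{1/6}/3)$, and both $\varsigma f$ and
the main term are absorbed by the remainder.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:lower}
For all sufficiently large $\lambda$,
\[
 R(N,k)\ge L\bigl(1+c_k/N-C\eps^{5/2}\bigr).
\]
\end{proposition}

\begin{proof}
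\emph{Step 1: the prior.} Let $M=\lceil\lambda^3\rceil$. If $k<2M$, all cells
form a single block. Otherwise divide them into blocks with sizes in $[M,2M)$.
The blocks serve only to make the argument uniform in $k$.

To each block, of size $m$, assign an integer $n$ with $|n-m\lambda|<1$, in such
a way that these integers add up to $N$. Put $\theta_m=\lfloor m/2\rfloor/m$.
Independently on each block, draw $(t_j)$ from the law of
Lemma~\ref{lem:dirichlet} with
\[
 \vartheta=\alpha+\theta_m,\qquad \tau=n+m\alpha,\qquad A_j=\alpha .
\]
The hypotheses of the lemma hold, since $\alpha\ge c\sqrt\lambda$ and
$\tau=O(\lambda^4)$. The $t_j$ add up to $T$ over all cells, and we set
$p_j=t_j/T$. In every block,
\[
 \frac1m=\frac1k+O(\lambda^{-3}),\qquad \theta_m=\theta_k+O(\lambda^{-3}).
\]
Expectations in the rest of the proof are taken over both $p$ and $X$.

\smallskip
\emph{Step 2: the add-constant estimator.} We have $\xi_i=t_i/(\lambda+\alpha)-1$.
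For the prior, $\mu=\lambda+\alpha+O(\lambda^{-3})$ and
$\varsigma^2/\mu^2=(1-1/m)/\alpha$, while $(1-1/k)/\alpha=\eps/(2a^2)$.
Lemma~\ref{lem:dirichlet} therefore gives
\[
 \E\xi_i^2=\frac\eps{2a^2}+O(\eps^{3/2}),\qquad
 \E\xi_i^4=\frac{3\eps^2}{4a^4}+O(\eps^{5/2}),\qquad
 \E|\xi_i|^5=O(\eps^{5/2}).
\]
On the support of the prior,
$w(Tp_i-\alpha)=\theta_m(1-\theta_m)=\varrho_k^2/k+O(\lambda^{-3})$. Average
\eqref{eq:linear} over the cells and the prior. The quartic and quadratic terms
give $\eps^2(\frac1{16}-\frac1{12})=-\eps^2/48$. Writing $t_i^0=X_i+\alpha$ and
using \eqref{eq:ck}, we obtain
\begin{equation}\label{eq:bayes-linear}
 \eps\sqrt{\pi/2}\;\av{\E|t^0-t|}=1+\frac{c_k}N+O(\eps^{5/2}).
\end{equation}

\emph{Step 3: the posterior.} The likelihood is proportional to
$\prod_jt_j^{X_j}$. Given $X$, the blocks are thus still independent, and each
has the law of Lemma~\ref{lem:dirichlet} with $A_j=t_j^0$.

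Fix a small absolute constant $c_0>0$. Call a block \emph{good} if
$|\hat\xi_j|\le c_0$ in each of its cells and its total count differs from $n$ by
at most $m\lambda^{-1/2}$. By Lemma~\ref{lem:dirichlet} for the prior and
Bernstein's inequality for the counts, the first condition fails with probability
$O(e^{-c\lambda^{1/4}})$. The second condition is automatic for a single block.
Otherwise the total count is binomial with mean $n+O(1)$, and $m\ge\lambda^3$, so
the condition fails with probability $O(e^{-c\lambda})$.

Let $i$ lie in a good block, and put $e_i=|\hat\xi_i|+\eps$. For the posterior law
of $t_i$ we have $A_0\ge\lambda/2$ and $\tau/A=1+O(\lambda^{-3/2})$. Consequently
\[
 \mu=t_i^0+O(\eps),\qquad \varsigma=s\bigl(1+O(e_i)\bigr),\qquad
 g=\eps\Bigl(1-\frac2k+O(e_i)\Bigr).
\]
The two atoms adjacent to $t_i^0$ are $t_i^0+\theta_m-1$ and $t_i^0+\theta_m$.
If $c_0$ is small, each has posterior mass at least $\eps/3$.

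Sum the formula of Lemma~\ref{lem:dirichlet} over the atoms below $t_i^0$. By the
midpoint rule, the sum equals the integral of the main term up to
$t_i^0+\theta_m-\frac12$, with error $O(\eps^2)$. Since
$\int_{-\infty}^0(z^3/3-z)\varphi(z)\,dz=\varphi(0)/3$, we find
\begin{equation}\label{eq:balance}
 2\Pr\{t_i<t_i^0\mid X\}-1=\nu_0+O(\eps e_i),\qquad
 \nu_0:=\eps\sqrt{\frac2\pi}\Bigl(\theta_k-\frac12+\frac{k-2}{3k}\Bigr).
\end{equation}
The number $\nu_0$ is the same for all cells. It can therefore serve as a
Lagrange multiplier for the constraint $\sum\hat p_i=1$.

\smallskip
\emph{Step 4: arbitrary estimators.} Consider the non-negative, convex, piecewise
linear functions
\[
 F_i(b)=\E\bigl[\,|b-t_i|-\nu_0(b-t_i)\bigm|X\bigr],\qquad b\in\R .
\]
In a good block, \eqref{eq:balance} shows that the slope of $F_i$ between the two
atoms adjacent to $t_i^0$ is $O(\eps e_i)$. At each of these atoms the slope jumps
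by at least $2\eps/3$. For small $c_0$, the minimum of $F_i$ is therefore attained
in the closed interval between them, which has length $1$. Hence
\[
 \min F_i\ge F_i(t_i^0)-C\eps e_i .
\]
In the other blocks we use only $\min F_i\ge0$. Since
$\E(t_i^0-t_i)^2=O(\lambda)$, the Cauchy--Schwarz inequality shows that this case
contributes $O(\eps^2)$ to $\E F_i(t_i^0)$. Also $\E e_i=O(\eps^{1/2})$. Thus
$\E\min F_i\ge\E F_i(t_i^0)-C\eps^{3/2}$.

Let $\hat p$ be any estimator with values in the simplex. The vectors $T\hat p$,
$t^0$ and $t$ all have coordinate sum $T$, so the terms containing $\nu_0$ cancel
on summing over the cells. It follows that
\[
 \av{\E|T\hat p-t|}=\frac1k\sum_i\E F_i(T\hat p_i)
 \ge\frac1k\sum_i\E F_i(t_i^0)-C\eps^{3/2}
 =\av{\E|t^0-t|}-C\eps^{3/2}.
\]
By \eqref{eq:risk} and \eqref{eq:bayes-linear}, the prior average of
$r(\hat p,p)$ is at least $L(1+c_k/N-C\eps^{5/2})$. So is its supremum.
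\end{proof}

% =====================================================================
\section{The minimax risk and the sample complexity}\label{sec:main}

\begin{theorem}[Minimax total variation risk]\label{thm:main}
For all integers $N\ge k\ge2$,
\[
 R(N,k)=\frac{\sqrt{(k-1)/(2\pi)}}{\sqrt N+k/(2\sqrt{k-1})}
 \Bigl(1+\frac{c_k}N+O\bigl((k/N)^{5/4}\bigr)\Bigr),
\]
with an absolute implied constant. Separating the parities,
\[
 c_k=\frac{k^2+4k-4}{48(k-1)}\quad(k\text{ even}),\qquad
 c_k=\frac{k^2+4k-10}{48(k-1)}\quad(k\text{ odd}).
\]
\end{theorem}

\begin{proof}
For large $N/k$, combine Propositions~\ref{prop:upper} and~\ref{prop:lower}, using
$D(x')\ge0$ from Lemma~\ref{lem:holes}. For bounded $N/k$ the assertion is
trivial, because $R\le1$, $L\ge c$ and $c_k=O(k)$. The values of $c_k$ follow from
\eqref{eq:rho} and \eqref{eq:Lc}.
\end{proof}

\begin{corollary}[Sample complexity]\label{cor:sample}
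Put
\[
 N_*=\frac{k-1}{2\pi\delta^2}-\frac k{\sqrt{2\pi}\,\delta}+\kappa_k,\qquad
 \kappa_k=\frac16+\frac{k^2}{24(k-1)}+\frac{k\varrho_k^2}{k-1}.
\]
There are absolute constants $\delta_0,C>0$ such that, for all $k\ge2$ and
$0<\delta\le\delta_0$,
\[
 \bigl\lceil N_*-Ck\sqrt\delta\,\bigr\rceil\le N(\delta,k)\le
 \bigl\lceil N_*+Ck\sqrt\delta\,\bigr\rceil .
\]
In particular, $N(\delta,k)$ differs from $\lceil N_*\rceil$ by at most $1$ when
$Ck\sqrt\delta\le1$. It equals $\lceil N_*\rceil$ when the distance from $N_*$ to
$\Z$ exceeds $Ck\sqrt\delta$.
\end{corollary}

\begin{proof}
Write $K=\sqrt{(k-1)/(2\pi)}$ and $\gamma=k/(2\sqrt{k-1})$, so that
$N_*=(K/\delta-\gamma)^2+2c_k$. For $N\in[N_*/2,2N_*]$, the ratio $k/N$ is of
order $\delta^2$. Theorem~\ref{thm:main} then gives
\[
 \frac K{R(N,k)}-\gamma=\sqrt N-\frac{c_k}{\sqrt N}+O\bigl(\sqrt k\,\delta^{3/2}\bigr).
\]
This is positive, and its square is $N-2c_k+O(k\sqrt\delta)$. In this range of
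$N$, the inequality $R(N,k)\le\delta$ therefore holds for
$N\ge N_*+Ck\sqrt\delta$ and fails for $N<N_*-Ck\sqrt\delta$. Finally, $R(N,k)$ is
non-increasing in $N$: one may discard an observation and then condition on the
counts, which does not increase a convex risk.
\end{proof}

\begin{table}[htbp]
\centering
\begin{tabular}{|c|ccccc|}
\hline
$k$ & 2 & 3 & 4 & 5 & 6\\
\hline
$\varrho_k^2$ & $1/2$ & $2/3$ & $1$ & $6/5$ & $3/2$\\
$c_k$ & $1/6$ & $11/96$ & $7/36$ & $35/192$ & $7/30$\\
$\kappa_k$ & $4/3$ & $65/48$ & $31/18$ & $185/96$ & $34/15$\\
\hline
\end{tabular}
\caption{The constants of Theorem~\ref{thm:main} and Corollary~\ref{cor:sample}.}
\end{table}

\begin{example}[The coin]
For $k=2$ the loss is $|\hat p_1-p_1|$. The minimax absolute error in estimating a
binomial proportion is therefore
\[
 R(N,2)=\frac1{\sqrt{2\pi N}}\Bigl(1-\frac1{\sqrt N}+\frac7{6N}+O(N^{-5/4})\Bigr).
\]
\end{example}

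\begin{remark}[The cost of the empirical frequencies]
By \eqref{eq:cell} with $\xi=\beta=0$, the estimator $X/N$ has risk
$\sqrt{(k-1)/(2\pi N)}\,(1+O(k/N))$ at the uniform distribution. It has the
leading term \eqref{eq:kops} there, but as $\delta\to0$ it needs at least
$k/(\sqrt{2\pi}\,\delta)-O(k)$ observations more than necessary.
\end{remark}

% =====================================================================
\section{Least favourable priors}\label{sec:lfp}

A prior is least favourable if its Bayes risk equals $R(N,k)$. Such priors exist
by the minimax theorem, since the sample space is finite, the simplex is compact
and the loss is convex. In Section~\ref{sec:lower} we chose to place the prior on
lattice holes. We now show that this choice is forced. Put
\[
 x_i(p)=Tp_i-\alpha .
\]
The map $p\mapsto x(p)$ takes the simplex into the hyperplane $\sum x_i=N$. It
sends the values of the add-constant estimator to integer points.

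\begin{theorem}[Concentration on the deep holes]\label{thm:lfp}
Let $N\ge k\ge2$, and let $\Pi$ be any least favourable prior. Then
\[
 0\le\frac1k\int D\bigl(x(p)\bigr)\,d\Pi(p)\le C\,(k/N)^{1/4}.
\]
In particular, for fixed $k$ and $N\to\infty$, the distance from $x(p)$ to the set
of deep holes tends to zero in $\Pi$-probability.
\end{theorem}

\begin{proof}
Since $D\le k/4$, we may assume that $N/k$ is large. The $\Pi$-average of the risk
of \eqref{eq:estimator} is at least $R(N,k)$. By Propositions~\ref{prop:upper}
and~\ref{prop:lower},
\[
 \int\Bigl(\frac{\eps^2}{2k}D(x')+\frac{\av\Omega}{16}\Bigr)d\Pi\le C\eps^{5/2}.
\]
Both summands are non-negative, and $y^5\le\Omega$. Hence
\[
 \frac1k\int D(x')\,d\Pi\le C\eps^{1/2},\qquad
 \int\av{y^5}\,d\Pi\le\int\av\Omega\,d\Pi\le C\eps^{5/2}.
\]
Now $x_i(p)-x_i'=s\bigl(\psi(\xi_i)-\av{\psi(\xi)}\bigr)$, and $w$ has Lipschitz
constant $1$. With $\eta$ fixed, \eqref{eq:psi} gives
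$|\psi|\le C(\eps y+y^3+\Omega)$. H\"older's inequality then yields
\[
 \frac1k\int\bigl|D(x(p))-D(x')\bigr|\,d\Pi
 \le\frac C\eps\int\av{\eps y+y^3+\Omega}\,d\Pi\le C\eps^{1/2}.
\]
This proves the inequality. For the last assertion, $D$ is continuous on the
compact quotient of the hyperplane by $A_{k-1}$, and by Lemma~\ref{lem:holes} it
vanishes only at the deep holes.
\end{proof}

% =====================================================================
\section{Concluding remarks}

\begin{enumerate}
\item The three terms of the risk have separate origins. The first is the Gaussian
mean deviation. The second is the gain from shrinkage, fixed by the perfect square
\eqref{eq:square}. The third combines smooth corrections with the maximum of $k$
copies of Frame's oscillating term. For odd $k$, the $k$ fractional parts cannot
all equal $\frac12$, and this lowers $\kappa_k$ by $1/(4(k-1))$.
\item The condition $\sum\hat p_i=1$ is used in Step~4 of
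Proposition~\ref{prop:lower}, where it removes the multiplier $\nu_0$. We make no
claim about the third term for estimators with values outside the simplex.
\item The exponent $5/4$ comes from bounding terms such as $\xi^5$ and $\eps\xi^3$
by their moduli. We expect the true relative remainder to be of order
$(k/N)^{3/2}$, but have not proved it. It would also be of interest to know
whether the higher Bernoulli polynomials of~\cite{elezovic} lead to a complete
expansion of $R(N,k)$. For odd $k$, the two classes of deep holes would then have
to be distinguished.
\end{enumerate}

% =====================================================================
\end{document}
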